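# Strong inhibition makes mean-field QIF networks oscillate at any level of Gaussian heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory networks of quadratic integrate-and-fire (QIF) neurons with Lorentzian input currents lose their oscillatory instability once the half-width of the distribution exceeds about 15% of its center. We show that this fragility depends on the tail of the distribution. We consider an infinite, all-to-all, noise-free network with first-order synapses and arbitrary initial voltages independent of the currents. The currents have a bounded density with a regular analytic upper tail, of type $\exp(-c\eta^\beta)$ or of power-law type ($\beta=0$). For every synaptic time constant $\tau_d$, the behavior at sufficiently strong coupling $J$ changes at $\beta=1/3$. For $\beta>1/3$, one periodic orbit attracts every solution whose initial synaptic activation is at least $(\log J)^3/J$. This covers Gaussian currents of any mean and variance, for which the period is $(3/2+o(1))\tau_d\log\log J$. The fraction of neurons firing in each cycle tends to zero as $J\to\infty$. For $\beta<1/3$, which covers Lorentzian currents, the firing rate always converges to its asynchronous value. The proofs rest on an exact firing rate equation for non-Lorentzian heterogeneity, in which past inhibition is the potential of a Schrödinger operator.

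## I. Introduction

Mutual inhibition can generate gamma rhythms [1], but simulations suggest that these rhythms tolerate little variability between neurons [2,3]. Devalle, Roxin and Montbrió [4] made this quantitative using the exact firing rate equations for QIF neurons (QIF-FRE) [5,6]. For Lorentzian currents with center $\Theta$ and half-width $\Delta$, the oscillatory instability requires $\Theta>0$ and $\Delta/\Theta<0.1453\ldots$. It also disappears at strong coupling. Delayed coupling shows a similar fragility [7].

The Lorentzian is chosen because it closes the equations, so one would like to know which conclusions survive without it. Pyragas and Pyragas [8] derived larger systems for $q$-Gaussian currents and found that the bifurcations of the inhibitory network depend on the shape of the distribution. Pietras and Montbrió [9] found that different unimodal distributions usually give similar dynamics, with exceptions caused by gap junctions. Strongly nonlinear inhibitory rhythms have been studied in reduced models [10,11]. Rigorous results on oscillation and global relaxation are available for noisy populations of identical neurons [12,13]. We know of no earlier proof of an attracting rhythm in a QIF network with Gaussian currents.

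Here we determine the nonlinear dynamics at strong inhibition for distributions with a regular analytic tail, apart from one borderline exponent and, for light tails, initial states with very small synaptic activation. In particular, Gaussian networks have no critical level of heterogeneity. They oscillate at sufficiently strong coupling even if almost all neurons would be silent when uncoupled.

## II. Results

We measure time in units of the membrane time constant. The network of [4], with a general density $g(\eta)$ of currents, is
$$\dot V=V^2+\eta-JS,\qquad \tau_d\dot S=-S+R. \tag{1}$$
A neuron fires when $V$ reaches $+\infty$ and is reset to $-\infty$. The population is infinite, $R$ is its mean firing rate, $J>0$ and $S(0)\ge0$. We call $u=JS$ the inhibition.

**Initial states.** A Herglotz function is a holomorphic function $W$ on the upper half-plane with $\operatorname{Im}W\ge0$. It defines a *profile*, in which neurons with current $\eta$ have Lorentzian voltages with center $\operatorname{Re}W(\eta+i0)$ and half-width $\operatorname{Im}W(\eta+i0)$. Zero width means a point mass. An *admissible state* is a mixture of profiles.

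Real constants are Herglotz functions, so every voltage distribution independent of the currents is admissible. The class is preserved by any common input. Throughout, a *solution* is a solution of (1) with an admissible initial state.

**Tails.** Let $G(\eta)=\int_\eta^\infty g$. We say that $g$ has *tail exponent* $\beta\ge0$ if $g$ is bounded, $G$ extends holomorphically and without zeros to a sector $\{|z|>z_*,\ |\arg z|<\theta_0\}$, and in this sector
$$h(z):=-G'(z)/G(z)\sim b\,z^{\beta-1}\qquad(z\to\infty). \tag{2}$$
Here $b>0$. If $\beta=0$ we require $b>1/2$, which makes the firing rate finite.

Gaussian densities have $\beta=2$. Logistic and gamma densities, when bounded, have $\beta=1$. Densities proportional to $e^{-|\eta|^\beta}$ have exponent $\beta$. Lorentzians have $\beta=0$ and $b=1$.

### A. The heuristic description

The steady-state f-I curve is
$$\Phi(I)=\frac1\pi\int\sqrt{(\eta+I)_+}\;g(\eta)\,d\eta. \tag{3}$$
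There is a unique asynchronous state, with $S=R=R_*$ and $R_*=\Phi(-JR_*)$. The Wilson–Cowan equations [14]
$$\dot R=-R+\Phi(-JS),\qquad \tau_d\dot S=-S+R \tag{4}$$
reproduce this state. Their divergence is negative, so they have no periodic orbit for any $g$.

### B. An exact firing rate equation for general heterogeneity

Give the current a complex value $z$ and solve
$$\partial_tV(t,z)=V(t,z)^2+z-u(t),\qquad V(0,z)=W(z). \tag{5}$$
Then $V(t,\cdot)$ is a Herglotz function. Let $\mu_t$ be its measure, the weak limit of $\pi^{-1}\operatorname{Im}V(t,\eta+iy)\,d\eta$ as $y\downarrow0$.

The substitution $V=-\dot y/y$ turns (5) into $-\ddot y+uy=zy$. Thus the inhibition is a potential and the current is a spectral parameter. For a history $u$ on $(-\infty,t]$, let $\mu_t^u$ be the spectral measure of $H_t=-d^2/dr^2+u(r)$ on that half-line, with a Dirichlet condition at $t$. Put
$$\mathcal R[u](t)=\int g\,d\mu^u_t. \tag{6}$$

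We call $g$ *regular from* $x_0$ if it extends holomorphically to a neighborhood of a sector $|\arg(z-x_0)|\le\theta$, with $0<\theta\le\pi/4$, and is $O(|z|^{-p})$ there for some $p>3/2$. A density with a tail exponent is regular from every large $x_0$.

**Proposition 1.** *Let $g$ be bounded with $\Phi(0)<\infty$, and let $u\ge0$ be continuous.*

*(i) A population started from a profile has $R(t)=\int g\,d\mu_t$.*

*(ii) Suppose $g$ is regular from $x_0$ and $u(t)\ge m>x_0$ for $t\ge a$. Continue $u$ by the constant $u(a)$ for $t<a$. Then $R(t)-\mathcal R[u](t)\to0$ exponentially, uniformly over admissible initial states.*

Under the assumptions of (ii), and up to a decaying transient, the network therefore obeys the closed equation
$$\tau_d\dot S=-S+\mathcal R[JS](t). \tag{7}$$
For Lorentzian $g$, Poisson's formula gives $R=\pi^{-1}\operatorname{Im}V(t,\Theta+i\Delta)$, and (5) reduces to the QIF-FRE.

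### C. Oscillations at strong inhibition

#### 1. Light tails

**Theorem 1.** *Let $g$ have tail exponent $\beta>1/3$, and let $\tau_d>0$. There is $J_0=J_0(g,\tau_d)$ such that, for every $J\ge J_0$, network (1) has a nonconstant periodic solution $(S_p,R_p)$ with the following property. Every solution with $S(0)\ge(\log J)^3/J$ has a phase $t_0$ for which*
$$|S(t)-S_p(t-t_0)|+|R(t)-R_p(t-t_0)|\to0$$
*exponentially. As $J\to\infty$, the period $T$ and the inhibition satisfy*
$$\begin{gathered}T=\tau_d\log\!\big(1+(\log J)^{2-1/\beta+o(1)}\big),\\ \min JS_p\sim\big(\tfrac\beta b\log J\big)^{1/\beta},\qquad \max JS_p-\min JS_p=(\log J)^{2+o(1)}.\end{gathered} \tag{8}$$
*Each cycle contains $(\log J)^{2+o(1)}/J$ spikes per neuron. All but a fraction $o(1)$ of them fall in one interval of length $o(T)$.*

The theorem applies to every Gaussian, including those with negative mean, and then gives $T=(3/2+o(1))\tau_d\log\log J$. Some restriction on the initial state is necessary, because the asynchronous state still exists. Any fixed $S(0)>0$ meets ours for large $J$.

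#### 2. Heavy tails

**Theorem 2.** *Let $g$ have tail exponent $\beta<1/3$, and let $\tau_d>0$. There is $J_0=J_0(g,\tau_d)$ such that, for every $J\ge J_0$, every solution satisfies $S(t)\to R_*$ and $R(t)\to R_*$.*

The value $1/3$ has a simple informal explanation. Firing resumes when the inhibition has decayed to a high level $L$, which it crosses at speed $L/\tau_d$. A neuron swept through its saddle-node bifurcation fires late [15]. By then the inhibition has fallen by a further amount of order $(L/\tau_d)^{2/3}$. The number of recruited neurons is multiplied by $e$ each time the inhibition falls by $1/h(L)$. The overshoot is thus measured by $L^{2/3}h(L)\asymp L^{\beta-1/3}$. When this is large, a volley is under way before the feedback can stop it.

### D. Slow synapses

**Theorem 3.** *Let $g$ be bounded and regular from some $x_0<0$, as every Gaussian and every Lorentzian is. There is a constant $C_g$ such that, if $\tau_d\ge C_gJ$, every solution satisfies $S(t)\to R_*$ and $R(t)\to R_*$.*

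For these distributions, the suppression of synchrony by slow synapses, derived formally in [4], therefore holds globally and at finite $\tau_d$.

## III. Discussion

The closed region of oscillations in the Lorentzian phase diagram of [4] is not a general property of QIF networks. For light tails, oscillations persist to infinite coupling at every $\tau_d$ and every level of heterogeneity. For Lorentzian currents, Theorems 2 and 3 turn two outer parts of the linear phase diagram into global statements.

The rhythm of Theorem 1 is carried by a small group of the most excitable cells. For Gaussian currents its period is, to leading order, proportional to the synaptic decay time and independent of the mean and variance of the drive. Periods controlled by synaptic decay were found earlier in reduced models of synchronized interneurons [10].

The results have limits. They concern infinite, noise-free, all-to-all networks with current-based synapses. We give no numerical value for $J_0$, and the value produced by the proof may be very large. We do not decide the case $\beta=1/3$, distributions of bounded support, or intermediate coupling.

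Several ingredients are classical. The transport of Lorentzian voltage distributions is from [5], and attraction to them for Lorentzian currents is treated in [16]. The link between Riccati rotation and Schrödinger spectra appears in [17,18], and the locality of Weyl functions in [19]. The argument of Lemma 3 is in the spirit of Yorke's criterion for delay equations [20].

## IV. Materials and Methods

We use standard Sturm–Liouville theory [21]: Sturm comparison, Weyl solutions and discs, and the integral representation of Herglotz functions.

### A. Populations of QIF neurons

*Proof of Proposition 1(i).* Put $\Lambda(z)=\int_t^{t'}V(r,z)\,dr$. Equation (5) gives
$$V=\partial_r\log(V+i)+\frac{iV+u-z}{V+i}.$$
The last term is at most $1+|u-z|$ in modulus, and $0<\arg(V+i)<\pi$. So $\operatorname{Im}\Lambda$ is bounded on bounded sets. The measure of $\Lambda$, which is $\int_t^{t'}\mu_r\,dr$, therefore has density $\pi^{-1}\operatorname{Im}\Lambda(\eta+i0)$.

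For almost every $\eta$, this density is the mean number of spikes in $(t,t']$ of neurons with current $\eta$. There are two cases.

- If $\operatorname{Im}W(\eta+i0)>0$, the flow transports the Lorentzian, whose flux through infinity is $\pi^{-1}\operatorname{Im}V$ [5].
- If $W(\eta+i0)$ is real, pass to the limit in the integrated identity above. The imaginary parts of its two terms cancel between spikes, and $\arg(V+i)$ jumps by $\pi$ at each reset. The endpoint values of $V$ are finite for almost every $\eta$.

Integrating against $g$ proves the claim. ∎

For mixtures we average over profiles. We use this formula as the pointwise definition of $R$.

Solutions exist for all time. Since $u\ge0$, a neuron fires at most $1+t\sqrt{\eta_+}/\pi$ times up to time $t$, which bounds $u$ a priori. On bounded sets of inputs, spike times depend continuously on $u$ in the weak-* topology. The mean spike count is monotone and continuous in $t$, so it converges uniformly on compact intervals when the inputs converge weak-*. The Schauder–Tychonoff theorem now gives a solution. Our statements hold for every solution, so uniqueness is not needed.

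### B. Memory of the firing rate

In this subsection $c,C>0$ depend only on $\theta$. Let $u\ge m$ on $(-\infty,t]$. For $z\notin[m,\infty)$, let $\phi_t(r,z)$ be the square-integrable solution of $-\phi''+u\phi=z\phi$ with $\phi_t(t,z)=1$. The Weyl function $V^u(t,z)=-\partial_r\phi_t(r,z)|_{r=t}$ solves the Riccati equation in (5) and has measure $\mu^u_t$. Green's identity gives
$$\begin{aligned}V^u(t,z)-V^u(t,z')&=(z-z')\int\phi_t(r,z)\phi_t(r,z')\,dr,\\ V^{u_1}(t,z)-V^{u_2}(t,z)&=-\int(u_1-u_2)\,\phi^1_t\phi^2_t\,dr.\end{aligned} \tag{9}$$
The potentials used below are bounded, or grow at $-\infty$ at an exponential rate much smaller than the decay rate in the next lemma. This justifies the integrations by parts.

**Lemma 1.** *Let $\theta\le\arg(z-m)\le\pi$ and $k=|z-m|^{1/2}$. If $u\ge m+B$ on a subinterval of $[r,t]$ of length $\rho\ge0$, then*
$$|\phi_t(r,z)|\le C\exp\big(-ck(t-r)-c\sqrt B\rho\big). \tag{10}$$

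*Proof.* Put $z_0=m-k^2$. By comparison, $p=-V^u(\cdot,z_0)\ge k$, so $\|\phi_t(\cdot,z_0)\|^2\le1/(2k)$. We have
$$\phi_t(\cdot,z)=\big[1+(z-z_0)(H_t-z)^{-1}\big]\phi_t(\cdot,z_0),\qquad \|(H_t-z)^{-1}\|\le\frac1{k^2\sin\theta}.$$
Hence $\|\phi_t(\cdot,z)\|^2\le C/k$, and (9) gives $|V^u(t,z)+p(t)|\le Ck$. Both bounds also hold at earlier times.

Write $y=\phi_t(\cdot,z)$ and $A(r)=\int_{-\infty}^r|y|^2$. The two bounds say that
$$A\le(C/k)A',\qquad(\log|y|)'\ge p-Ck.$$
The first gives $A(r)\le(C/k)e^{-ck(t-r)}$. The second gives $|y(r)|^2\le CkA(r+1/k)$ for $r\le t-1/k$, and $|y(r)|\le C$ otherwise. Thus $|y(r)|\le Ce^{-ck(t-r)}$.

On the given subinterval $p'\ge B-p^2$, so $\int_r^tp\ge\log\cosh(\sqrt B\rho)$. Therefore $|y(r)|\le2e^{-\sqrt B\rho+Ck(t-r)}$. A geometric mean of the two estimates, with small weight on the second, gives (10). ∎

Let $\Gamma(x_0)$ be the ray $z=x_0+xe^{i\theta}$, $x\ge0$. Let $V$ be a Herglotz function with measure $\mu$ that is $O(|z|^{1/2})$ on this ray, and let $q$ be regular from $x_0$. If $q(x_0)=0$ or $x_0\notin\operatorname{supp}\mu$, the integral representation of $V$, Fubini's theorem and Cauchy's formula give
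$$\int_{x_0}^\infty q\,d\mu=\frac1\pi\operatorname{Im}\int_{\Gamma(x_0)}qV\,dz. \tag{11}$$

Now let $g$ be regular from $m-2d$, where $d>0$, and take $\Gamma=\Gamma(m-d)$. On this ray $k^2\asymp d+x$. By (9) and (10), $|V^u(t,z)-V^u(t,m-d)|\le C\sqrt x$. A real constant contributes nothing to (11), so
$$\mathcal R[u](t)\le C\int_\Gamma|g|\sqrt x\,dx. \tag{12}$$
For two potentials $u_1,u_2\ge m$, equations (9) and (11) give
$$\begin{gathered}\mathcal R[u_1](t)-\mathcal R[u_2](t)=-\int_{-\infty}^t\kappa(t,r)(u_1-u_2)(r)\,dr,\\ \kappa(t,r)=\frac1\pi\operatorname{Im}\int_\Gamma g\,\phi^1_t\phi^2_t\,dz,\qquad |\kappa(t,r)|\le C\,\mathcal I\,e^{-c\sqrt d(t-r)-c\sqrt B\rho}.\end{gathered} \tag{13}$$
Here $\mathcal I=\int_\Gamma|g|\,dx$, and $B,\rho$ are as in Lemma 1 for either potential. By Cauchy's theorem, $\kappa$ does not depend on the choice of vertex to the left of both potentials.

**Lemma 2.** *Let $u\ge m$ on $(-\infty,t]$ and let $g$ be regular from $m-2d$. Consider a population in an admissible state at time $a\le t-d^{-1/2}$, driven by $u$ on $[a,t]$. If $u\ge m+B$ on a subinterval of $[a+d^{-1/2},t]$ of length $\rho\ge0$, then*
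$$|R(t)-\mathcal R[u](t)|\le C\|g\|_*\,d^{3/2}e^{-c\sqrt d(t-a)-c\sqrt B\rho}, \tag{14}$$
*where $\|g\|_*$ is the supremum of $|g|$ on the real line and the sector.*

*Proof.* It suffices to treat one profile. Put $Y(z)=V(t,z)-V^u(t,z)$, for nonreal $z$ as in Lemma 1 with $k\ge c\sqrt d$. Both terms lie in the image of the closed upper half-plane under the flow from $a$ to $t$. This Weyl disc has diameter $(\operatorname{Im}z\int_a^t|\hat y|^2)^{-1}$, where $\hat y$ is the solution with $\hat y(t)=0$ and $\hat y'(t)=1$.

Write $\phi=\phi_t(\cdot,z)$. Choose a bump function $\zeta$ supported in $[a,a+c/k]\subset[a,a+d^{-1/2}]$, with $\int\zeta=1$, $|\zeta|\le Ck$ and $|\zeta'|\le Ck^2$. The Wronskian gives
$$1=\int\zeta(\hat y'\phi-\hat y\phi')=-\int\hat y\,(\zeta'\phi+2\zeta\phi').$$
Testing the equation for $\phi$ against $\zeta^2\bar\phi$, and using $u-\operatorname{Re}z\ge-k^2$, gives $\int\zeta^2|\phi'|^2\le C\int(\zeta'^2+k^2\zeta^2)|\phi|^2$. Cauchy–Schwarz and (10) now yield
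$$\operatorname{Im}z\,|Y(z)|\le Ck^3e^{-ck(t-a)-c\sqrt B\rho}. \tag{15}$$

*Low currents.* Take $x_1=m-3\cdot2^jd$ and $x_2=m-2^{j-1}d$, with $j\ge0$. The measure $\mu_t^u$ vanishes below $m$. As in (11),
$$\int_{x_1}^{x_2}(\eta-x_1)(x_2-\eta)\,d\mu_t=\frac1\pi\operatorname{Im}\int(z-x_1)(x_2-z)Y\,dz,$$
where the last integral runs along the upper semicircle from $x_1$ to $x_2$. There $|(z-x_1)(x_2-z)|=(x_2-x_1)\operatorname{Im}z$. So $\mu_t([m-2^{j+1}d,m-2^jd])$ is bounded by the right side of (15) with $k^2=2^jd$. Summing over $j$ bounds $\|g\|_*\mu_t((-\infty,m-d])$ by the right side of (14).

*High currents.* For $j=1,2$, put $\psi_j(\eta)=(\eta-m+jd)/(\eta-m+3d)$ on $\eta\ge m-jd$, and $\psi_j=0$ elsewhere. Then $g-(2\psi_2-\psi_1)g$ lies between $0$ and $\|g\|_*$ and vanishes above $m-d$, so it is covered by the previous step.

Apply (11) to $g\psi_j$ on $\Gamma(m-jd)$ for both measures, and subtract. On this ray $|\psi_j|\le C\operatorname{Im}z/(d+x)$. Integrating (15) gives (14). ∎

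Taking $2d=m-x_0$ proves Proposition 1(ii).

### C. Convergence to the asynchronous state

**Lemma 3.** *There is $c_\theta>0$ with the following property. If a solution satisfies $u\ge m$ for all large $t$, $g$ is regular from $m-2d$, and $J\mathcal I\le c_\theta\tau_dd$, then $S(t),R(t)\to R_*$.*

*Proof.* Continue $u$ backward by a constant from a time after which $u\ge m$. By (12) and (14), $R$ is eventually bounded, and hence so are $u$ and $\dot u$. Put
$$A=\tau_d\limsup_{t\to\infty}|\dot u|,\qquad P(u)=-u+J\Phi(-u).$$
A constant potential $U$ has $\mathcal R=\Phi(-U)$. Apply (13) to $u$ and the constant $u(t)$. Together with (14), this gives
$$\limsup|\tau_d\dot u-P(u)|\le\frac{CJ\mathcal I}{\tau_dd}A\le\frac A4$$
if $c_\theta$ is small. Since $P$ decreases with slope at most $-1$, $u$ approaches the interval $\{|P|\le A/4\}$. Hence $A\le A/2$, so $A=0$ and $P(u)\to0$. The claim follows from (1). ∎

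*Proof of Theorem 3.* Apply Lemma 3 with $m=0$ and $2d=-x_0$. ∎

From now on $\tau_d=1$. This is achieved by dividing time by $\tau_d$, multiplying $V$ and $J$ by $\tau_d$, and multiplying $\eta$ and $u$ by $\tau_d^2$. The tail exponent is unchanged. Constants $c,C$ may depend on the rescaled $g$, but not on $J$ or the initial state.

Fix $\theta<\theta_0$ with $(\beta+2)\theta\le\pi/4$. On rays with a large vertex, (2) gives $\operatorname{Re}(he^{i\theta})\ge|h|/2$. Thus $d|G|/dx\le-|g|/2$, and $\mathcal I\le2G(m-d)$.

*Proof of Theorem 2.* For large $m$ put $d=m^{1-\beta}/4$ and $t_1=d^{-1/2}$. Then
$$mt_1/d\asymp m^{(3\beta-1)/2}\to0.$$
By (2), there is $c_0>0$ with $G(m+11d)\ge c_0G(m)$ and $G(m-d)\le G(m)/c_0$. Define $m$ by $JG(m)=4mt_1/c_0$. Then $m\to\infty$ as $J\to\infty$.

Suppose $t\ge t_1$ and $u(t)\le m$. Since $\dot u\ge-u$, we have $u\le me^{t_1}\le m+d$ on $[t-t_1,t]$. By Sturm comparison, every neuron with $\eta\ge m+d+\pi^2/t_1^2$ fires in this interval. Therefore
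$$u(t)\ge e^{-t_1}\big[u(t-t_1)+JG(m+11d)\big]\ge e^{-t_1}u(t-t_1)+2mt_1.$$
It follows that $u(t)\ge\min\{m,\,u(t-t_1)+mt_1\}$ for all $t\ge t_1$. So $u\ge m$ eventually. Finally $J\mathcal I/d\le Cmt_1/d\to0$, and Lemma 3 applies. ∎

### D. Nondimensionalized equations for light tails

Let $\beta>1/3$ and let $J$ be large. Define $L$ by $JG(L)=L^{2/3}$, and put
$$\varepsilon=L^{-1/3},\qquad K=L^{2/3}h(L)\sim bL^{\beta-1/3}.$$
Since $\log J\sim bL^\beta/\beta$, we have $K\to\infty$. Both $1/\varepsilon$ and $\log J$ are comparable to positive powers of $K$.

Set $s=t/\varepsilon$, $\xi=\varepsilon^2(\eta-L)$, $w=\varepsilon^2(u-L)$ and $\nu=\varepsilon^3JR$, and multiply voltages by $\varepsilon$. Then
$$V'=V^2+\xi-w,\qquad w'=-1-\varepsilon w+\nu. \tag{16}$$
Subsection B applies with $g$ replaced by the unnormalized density $f(\xi)=Jg(\eta)$. Its tail integral is $F(\xi)=G(\eta)/G(L)$. We write $\mathcal R[w]$ for the rescaled functional.

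Fix
$$\sigma=\min\Big\{\frac12,\frac1{2(3\beta-1)}\Big\},\qquad \ell=K^\sigma,\qquad B=\frac{K^2}{\log^3K}.$$
Then $\varepsilon\ell\to0$ and $\ell=o(B)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\exp(-K^{1+\sigma'}))$ for some fixed $\sigma'>0$. Examples are $e^{-cK\ell}$ and $e^{-c\sqrt B\ell}$. A negligible quantity remains negligible after multiplication by $e^{CK\log^2K}$.

By (2), $f(z)/F(z)=K(1+\varepsilon z)^{\beta-1}(1+o(1))$. Along a ray of angle $\alpha\in\{0,\theta\}$ from a point $\xi\in[-5,\ell]$, $\log|F|$ therefore decreases at rate at least $c(1+x)^{-2/3}$. For such $\xi$,
$$F(\xi)=e^{-K\xi(1+o(1))},\qquad |f(\xi+xe^{i\alpha})|\le CKF(\xi)e^{-cx^{1/3}}. \tag{17}$$

All potentials below are at least $-3$. Unless stated otherwise we take $m=-3$ and $d=1$, so the integrals of $|f|$ in (12) and (13) are at most $e^{CK}$. Put $E_w(s,r)=\sup_{z\in\Gamma}|\phi_s(r,z)|$. Choose $\gamma>0$ so that (10) gives $E_w(s,r)\le Ce^{-2\gamma(s-r)-c\sqrt B\rho}$.

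**The initial transient.** Consider a solution as in Theorem 1, continued by a constant for $s<0$. It has $u\ge c\log^3J$ for $t\le2$, which is far above the level $w=B$. Apply Lemma 2 with $a=0$ and the barrier interval $[1,1/\varepsilon]$. For $s\ge1/\varepsilon$, and as long as $w$ has stayed at least $-3$,
$$|\nu(s)-\mathcal R[w](s)|\le CJe^{-cs-c(\log J)^{3/2}}=\mathrm{negl}\cdot e^{-cs}. \tag{18}$$

**Comparison of kernels.** Let $\kappa$ and $\hat\kappa$ be the kernels (13) for pairs $(w_1,w_2)$ and $(\hat w_1,\hat w_2)$. The identity $\phi-\hat\phi=(\hat H_s-z)^{-1}(\hat w-w)\phi$ and Cauchy–Schwarz give
$$\int e^{\gamma(s-r)}|\kappa-\hat\kappa|(s,r)\,dr\le e^{CK}\sum_{i=1}^2\big\|(w_i-\hat w_i)E_{w_i}(s,\cdot)\big\|_{L^2}. \tag{19}$$

**Lemma 4.** *If $w_1,w_2\ge-3$ on $(-\infty,s]$ and $w_1,w_2\ge B$ on $[s-\rho,s]$, then*
$$\mathcal R[w_1](s)+\int e^{\gamma(s-r)}|\kappa(s,r)|\,dr\le e^{CK-c\sqrt B\rho}+e^{-cK\ell}.$$
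*This is at most $e^{-K}$ for $\rho\ge\log^2K$, and negligible for $\rho\ge\ell$.*

*Proof.* Put $\hat w_i=\max(w_i,B)$. For these potentials we may move the vertex to $\ell-1$. Then (12), (13) and (17) give the bound $e^{-cK\ell}$. The differences $w_i-\hat w_i$ are bounded by $B+3$ and vanish on $[s-\rho,s]$. Equations (13) and (19) give the other term. ∎

### E. One cycle of the oscillation

Call $s_-$ a *section time* if:

- it is at least $1/\varepsilon+2\ell$ after the start;
- $w(s_-)=B$, and $w\ge B$ on $[s_--2\ell,s_-]$;
- $w\ge-3$ on $(-\infty,s_-]$.

By (18) and Lemma 4, $w'\le-1/2$ from time $1/\varepsilon$ until $w$ first reaches $B$. That moment is a section time. We now show that every section time is followed by a volley and another section time.

Let $w_0(s)=(e^{-\varepsilon s}-1)/\varepsilon$, which solves the second equation in (16) with $\nu=0$. Shift time so that $w_0(s_-)=B$. Then $-B\le s_-<0$. Since $\nu\ge0$, we have $w\le w_0$ before $s_-$ and $w\ge w_0\ge-s$ after it. In particular $w\ge-3$ up to time $3$. Put $s_c=3+\log^2K$.

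**Step 1: reduction to eigenvalues.** Let $\tilde w$ equal $w_0$ before $s_-$ and $w$ afterward. On $[s_--\ell,s_-]$, $\nu$ is negligible by (18) and Lemma 4, and hence so is $w-\tilde w$. At earlier times $|w-\tilde w|(r)\le K^Ce^{\varepsilon(s_--r)}$, while $E_w(s,r)$ contains the factor $e^{-c\sqrt B\ell}$ for $s\ge s_-$. Thus
$$\|(w-\tilde w)E_w(s,\cdot)\|_{L^1\cap L^2}=\mathrm{negl},\qquad \nu(s)=\mathcal R[\tilde w](s)+\mathrm{negl}, \tag{20}$$
for $s\ge s_-$, as long as $w\ge-3$.

The operator $-d^2/dr^2+\tilde w$ on $(-\infty,s]$ has discrete Dirichlet eigenvalues $\lambda_j(s)$, which decrease in $s$. Its spectral measure is $\sum_j|\lambda_j'(s)|\delta_{\lambda_j(s)}$. So $\mathcal R[\tilde w]=n'$, where $n(s)=\sum_jF(\lambda_j(s))$. For $s\le s_c$, and as long as $w\ge-3$,
$$w(s)=w_0(s)+\int_{s_-}^se^{-\varepsilon(s-r)}\,dn(r)+\mathrm{negl}. \tag{21}$$

Write $\lambda=\lambda_1$. As long as $\tilde w(r)\ge|r|-6$, which holds up to time $3$, the min-max principle gives $\lambda_j\ge cj^{2/3}-6$. So a bounded number of eigenvalues lie below $1$, and (17) gives
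$$F(\lambda(s))\le n(s)\le CF(\lambda(s))+e^{-cK}. \tag{22}$$

Let $\lambda^0(s)$ be the lowest eigenvalue for the potential $w_0$, and let $-a_1=-2.338\ldots$ be the first zero of the Airy function. Then
$$\lambda(s)\ge\lambda^0(s)\ge a_1-s. \tag{23}$$
Compactly supported test functions show that $\lambda^0(s)\to a_1-s$ uniformly on $[2,3]$ as $\varepsilon\to0$.

**Step 2: the volley is large.** Define $s_b=a_1+o(1)$ by $F(\lambda^0(s_b))=K^{-2}$. Then $\lambda^0(s_b)=(2+o(1))\log K/K$. By (21)–(23), $n$ and $\tilde w-w_0$ are at most $CK^{-2}$ up to time $s_b$.

Put $\omega=12\log K/K$, and suppose $w<5B$ on $[s_b,s_b+\omega]$. Since $w_0'\le-1/2$ up to time $3$, translation gives $\lambda^0(s_b+\omega)\le\lambda^0(s_b)-\omega/2$.

Let $\psi$ be the normalized ground state for $w_0$ on $(-\infty,s_b+\omega]$. On the last unit interval its equation has bounded coefficients, so $|\psi(r)|\le C(s_b+\omega-r)$ there. Using $\psi$ as a test function for $\tilde w$ gives
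$$\lambda(s_b+\omega)\le\lambda^0(s_b)-\frac\omega2+CK^{-2}+CB\omega^3=-(4-o(1))\frac{\log K}K.$$
Hence $n(s_b+\omega)\ge K^3$, and (21) gives $w(s_b+\omega)\ge K^3/2$. This is a contradiction.

So $w$ reaches $5B$ between times $2$ and $3$. Since $w'\ge-1-\varepsilon w$, it follows that
$$w\ge4B\quad\text{on }[3,3+4\ell].$$
In particular, (20)–(23) hold up to time $s_c$.

**Step 3: the volley stops.** We claim that
$$F(\lambda(s_c))\le900K^2. \tag{24}$$
We may suppose that $F(\lambda(s_1))=300K^2$ at some $s_1\in(s_b,s_c]$. Then (21) gives $w\ge100K^2$ on $[s_1,s_c]$.

Put $\xi=\lambda(s_1)-1/K\in(-1,0)$. Let $V$ be the Weyl function of $\tilde w$, and $\mu$ its measure at time $s_1$. On the support of $\mu$ we have $(x+4)/(x-\xi)\le4K$. Also $V(s_1,-4)<0$ and $\|\phi_{s_1}(\cdot,-4)\|^2\le1/2$. Therefore
$$V(s_1,\xi)\le(\xi+4)\int\frac{d\mu(x)}{(x-\xi)(x+4)}\le16K\,\|\phi_{s_1}(\cdot,-4)\|^2\le8K.$$
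On $[s_1,s_c]$ this voltage satisfies $V'\le V^2-100K^2$, so it cannot exceed $8K$. The neuron with current $\xi$ therefore does not fire, which means $\lambda(s_c)>\xi$. Since $F(\xi)\le e^{1+o(1)}F(\lambda(s_1))$, (24) follows.

**Step 4: recovery.** By (21), (22) and (24), $w\le CK^2$ on $[s_-,s_c]$. For $s\ge s_c$, (18) and Lemma 4 give $\nu\le2e^{-K}$ as long as $w\ge B$. So $w'\le-1/2$ until $w$ reaches $B$, at a time $s_+$ with $3+4\ell<s_+\le CK^2$. This is the next section time.

On $[s_-,s_+]$ we have $-3\le\min w\le-1$ and $5B\le\max w\le CK^2$. Integrating (16) over $[s_c,s_+]$ gives
$$s_+-s_-=\varepsilon^{-1}\log\big(1+\varepsilon w(s_c)\big)+O(\log^2K),\qquad w(s_c)=K^{2+o(1)}. \tag{25}$$
The integral of $\nu$ over $[2,s_c]$ is $K^{2+o(1)}$. Over the rest of the cycle it is at most $e^{-cK}$, by (22), (23) and the bound on $\nu$ above.

### F. Contraction from cycle to cycle

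Take two solutions $w_1,w_2$ as in Theorem 1. Align a section time of each at $s_-$, and let $s_+^1\le s_+^2$ be their next section times. Put
$$\delta=w_1-w_2,\qquad D=\sup_{r\le0}e^{\gamma r}|\delta(s_-+r)|,\qquad M(s)=\sup_{[s_-,s]}|\delta|.$$
Let $D^+$ be the same distance after aligning $s_+^1$ with $s_+^2$.

We write $\varpi$ for any term bounded by $C'e^{-c'a}$, where $a$ is the smaller of the two times elapsed since the solutions started. The constants $C',c'>0$ may depend on $J$ and on the two solutions, but not on the cycle. The errors (18) are of this form.

**Lemma 5.** *We have $D^+\le D/2+\varpi$ and $s_+^2-s_+^1\le D+\varpi$.*

*Proof.* By (13), (16) and (18),
$$\delta'+\varepsilon\delta=-\int_{-\infty}^s\kappa(s,r)\delta(r)\,dr+\varpi. \tag{26}$$

*Influence of the past.* On $[s_--\ell,s_-]$, Lemma 4 bounds the right side of (26) by $\mathrm{negl}\cdot D+\varpi$. Since $\delta(s_-)=0$, a bound of the same form holds for $\delta$ there. For $r<s_--\ell$ and $s\ge s_-$, the kernel contains the factor $e^{-c\sqrt B\ell}$. Thus, for all $s\ge s_-$,
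$$\int_{-\infty}^{s_-}|\kappa(s,r)\delta(r)|\,dr\le\mathrm{negl}\cdot D+\varpi. \tag{27}$$

*The volley.* For $r>s_-$, (19) and (20) allow us to replace $\kappa$ by the kernel of $(\tilde w_1,\tilde w_2)$, with error $\mathrm{negl}\cdot M(s)$. The resulting term in (26) is $(n_1-n_2)'$, and $n_1(s_-)=n_2(s_-)$. Integration by parts gives, for $s\le s_c$,
$$M(s)\le2\sup_{[s_-,s]}|n_1-n_2|+Z,\qquad Z=\mathrm{negl}\cdot(D+M(s_c))+\varpi. \tag{28}$$

Interpolate linearly between $\tilde w_1$ and $\tilde w_2$. Along this segment the derivative of $n(s)$ has modulus at most $\int\sum_jf(\lambda_j)\psi_j(r)^2|\delta(r)|\,dr$, where the $\psi_j$ are normalized eigenfunctions and the integral is over $[s_-,s]$.

The lowest eigenvalue is concave in the potential, so the lower bounds on it in (23) and (24) hold on the whole segment. By (17),
$$f(\lambda_j)\le\frac{A(s)}{(\lambda_j+4)^2},\qquad A(s)=\begin{cases}e^{-cK},&s\le2,\\ CK^3,&2<s\le s_c.\end{cases}$$
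Since the potential is at least $-3$, the maximum principle bounds the Green function of $H_s+4$ by the Dirichlet Green function of $-d^2/dr^2+1$. The latter is at most $(s-r)e^{-|r-r'|}$. Parseval's identity then gives $\sum_j\psi_j(r)^2/(\lambda_j+4)^2\le(s-r)^2$. Therefore
$$|n_1(s)-n_2(s)|\le A(s)\int_{s_-}^s(s-r)^2M(r)\,dr.$$

Insert this in (28), using $|s_-|\le K^2$. We first obtain $M(2)\le2Z$. Then, for $2\le s\le s_c$,
$$M(s)\le CK^9Z+CK^3\int_2^s(s-r)^2M(r)\,dr.$$
Comparison with a multiple of $e^{C_1Ks}$, for a large constant $C_1$, yields $M(s_c)\le e^{CK\log^2K}Z$. This factor preserves negligibility. We can thus absorb the term of $Z$ containing $M(s_c)$, and obtain $M(s_c)\le\mathrm{negl}\cdot D+\varpi$.

*The recovery.* On $[s_c,s_+^1]$, Lemma 4 and (27) bound the right side of (26) by $e^{-K}M(s)+\mathrm{negl}\cdot D+\varpi$. This interval has length at most $CK^2$, so
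$$M(s_+^1)\le\mathrm{negl}\cdot D+\varpi.$$
Since $w_2'\le-1/2$ on $[s_+^1,s_+^2]$, we have $s_+^2-s_+^1\le2M(s_+^1)$.

*Realignment.* After its first section time, $|w_2'|\le e^{CK}$. Its history before that time is bounded and contributes only $\varpi$ to $D^+$. Hence
$$D^+\le e^{-\gamma(s_+^1-s_-)}D+M(s_+^1)+e^{CK}(s_+^2-s_+^1)+\varpi\le D/2+\varpi.\qquad\blacksquare$$

*Proof of Theorem 1.* Let $s_1<s_2<\cdots$ be the successive section times of a solution. Apply Lemma 5 to this solution at $s_j$ and at $s_{j+1}$. The distances satisfy $D_{j+1}\le D_j/2+C'e^{-c'j}$, so they decay geometrically. Thus the histories $w(s_j+\cdot)$ converge geometrically in the weighted norm to a limit $w_p$. The cycle lengths $s_{j+1}-s_j$ converge geometrically to a limit $T_p$.

The limit satisfies $w_p(r-T_p)=w_p(r)$, so it extends periodically. By (13) and (18), it solves $w'=-1-\varepsilon w+\mathcal R[w]$. A population started from the profile $V^{w_p}(0,\cdot)$ has rate exactly $\mathcal R[w_p]$, by Proposition 1(i). So $w_p$ defines a periodic solution of the network.

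The sequence $s_j-jT_p$ converges geometrically. Hence $w$ converges exponentially to a translate of $w_p$, and (13) and (18) give the same for the firing rate. Applying Lemma 5 to two different solutions shows that they have the same limit $w_p$.

The bounds of Step 4 pass to the limit. They show that $w_p$ is nonconstant, and that all but a vanishing fraction of its spikes lie in a window of length $O(\log^2K)=o(T_p)$. Finally,
$$\varepsilon K^2\asymp L^{2\beta-1}\asymp(\log J)^{2-1/\beta},\qquad \varepsilon^{-2}K^2\asymp L^{2\beta}\asymp(\log J)^2.$$
Returning to the original units in Step 4 gives (8) and the spike count. ∎
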